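# Exact Worst-Case Costs with Inventory Overshoot in Distributionally Robust Cyclic Inventory Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic order-up-to plans when only the support, the mean and a bound on the mean absolute deviation of each demand are known, and dependence is arbitrary. Jia et al. (2026) compute the worst-case expected inventory cost by linear programming, assuming that inventory never overshoots an order-up-to level. We remove this assumption. For any given plan with nonnegative levels, $m$ visits and $T$ periods, the exact worst-case cost is the value of a linear program with $O(mT^2)$ variables and constraints, although the cost need not be convex or supermodular in demand. The worst case is attained on at most $T+m$ demand vectors, and this bound is best possible. The no-overshoot formula can underestimate the cost by a factor arbitrarily close to $T$. For plans that satisfy the overshoot constraints of Jia et al., we also prove that their linear capacity constraint is equivalent to the true chance constraint whenever the two risk tolerances sum to at most one. For fixed rational tolerances with a larger sum, checking the chance constraint is coNP-hard.

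## 1. Introduction

Cyclic inventory routing problems (CIRPs) ask for a delivery schedule that a warehouse can repeat indefinitely. Routes and visit dates are fixed in advance, and each visit raises the retailer's stock to an order-up-to level. When demand or the spacing of visits varies over the cycle, so do the levels. Stock left from a high level may then exceed the next level, an event called *overshoot*. Nothing is delivered, and the excess is carried into later replenishment intervals.

Jia et al. (2026) introduced the distributionally robust CIRP (DR-CIRP). Their Theorem 1 and Corollary 1 express the worst-case inventory cost of an interval of $\hat T$ periods as a linear program and give a worst-case distribution on at most $\hat T+1$ points. Both results assume that the interval starts exactly at its order-up-to level. Using Ghosal and Wiesemann (2020), they also relax the chance constraint on vehicle capacity to a linear inequality, and they claim full equivalence only when overshoot is prohibited. Yet their model permits overshoot, and their case study reports overshoot rates of up to 30.4%.

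Three streams of earlier work are relevant. The first gives explicit worst-case distributions. Building on Ben-Tal and Hochman (1972), Long et al. (2024) show that convex supermodular costs have an explicit comonotone worst case under this ambiguity set. Their result covers the no-overshoot cost, but Example 1 shows that its conclusion fails with overshoot. The second stream bounds expected maxima of affine functions from marginal information (Bertsimas et al. 2006, Natarajan et al. 2023). Closest in technique are Mak et al. (2015), who handle the convex cost of an appointment schedule by partitioning the horizon into intervals. We borrow that device, together with the conditional-moment variables of Bertsimas et al. (2006). The third stream treats order-up-to dynamics exactly under other models of uncertainty, such as sets of demand paths (Bienstock and Özbay 2008) or independent periods with given moments (Xin and Goldberg 2021). We know of no earlier polynomial-size formulation for the cost considered here.

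This paper makes three contributions.

- We extend Theorem 1 of Jia et al. to the true inventory dynamics of any cyclic plan with nonnegative levels (Theorem 1). The formulation has polynomial size, although there can be $2^{m-1}$ patterns of overshoot. It also covers general convex dispersion measures and, for integer levels and support bounds, integer-valued demand.
- We show that $T+m$ demand vectors always suffice for the worst case and are sometimes necessary (Theorem 2). We also show that $T$ is the sharp bound on the ratio of the true cost to the no-overshoot cost (Proposition 3).
- We determine the risk tolerances for which the linear capacity constraint is exact on all plans that satisfy the overshoot constraints (Propositions 1 and 2).

Section 2 states the model, Section 3 gives the reformulations, Section 4 measures the effect of overshoot, and Section 5 concludes. The proofs are collected in the Appendix.

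### 1.1. Notations

We write $[T]=\{1,\dots,T\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For a visit period $k$, the symbol $k^-$ instead denotes the preceding visit to the same retailer. Random variables are *comonotone* if they are nondecreasing functions of one random variable. The retailer index $i$ is omitted when only one retailer is involved.

## 2. Problem Description

Retailer $i$ faces demand $\zeta^i_t$ in periods $t=1,2,\dots$. All data are $T$-periodic, with $0\le\underline\zeta^i_t\le\mu^i_t\le\bar\zeta^i_t<\infty$ and $\sigma^i_t\ge0$. The ambiguity set $\mathcal P$ consists of all joint distributions such that
$$
\mathbb P\bigl(\underline\zeta^i_t\le\zeta^i_t\le\bar\zeta^i_t\bigr)=1,\qquad \mathbb E[\zeta^i_t]=\mu^i_t,\qquad \mathbb E|\zeta^i_t-\mu^i_t|\le\sigma^i_t\qquad\forall i,t. \tag{1}
$$
Deterministic periods are allowed. Jia et al. mention independence when describing their model, but the set over which their Theorem 1 optimizes is (1), which leaves dependence unrestricted.

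### 2.1. Temporal Replenishment

A retailer's *plan* consists of a set $R\subseteq[T]$ of $m\ge1$ visit periods and levels $s_k\ge0$ for $k\in R$, repeated in every cycle. The stock $Y_t$ after replenishment, the closing inventory $I_t$ and the delivery $u_t$ satisfy
$$
Y_t=\begin{cases}\max\{s_t,I_{t-1}\},&t\text{ is a visit},\\ I_{t-1},&\text{otherwise},\end{cases}\qquad I_t=Y_t-\zeta_t,\qquad u_t=Y_t-I_{t-1}. \tag{2}
$$
Period $t$ costs $c(I_t)$, where $c(x)=hx^++bx^-$ and $h,b>0$. The initial inventory is at most $s_{\max}=\max_{k\in R}s_k$.

Demand is nonnegative, so inventory never exceeds $s_{\max}$. Hence $Y_k=s_{\max}$ at every visit with the highest level. When discussing the cost of one retailer, we number the periods so that period 1 is such a visit. Every cycle then has the same cost function, and we define
$$
C(\boldsymbol\zeta)=\sum_{t\in[T]}c(I_t)\quad\text{with }Y_1=s_1=s_{\max},\qquad F=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}[C(\boldsymbol\zeta)].
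$$
The worst-case long-run average cost is $F/T$. Indeed, each cycle has expected cost at most $F$, and any feasible one-cycle distribution can be repeated independently. For the same reason, the worst-case costs of different retailers add.

Jia et al. replace $I_t$ by $J_t=s_k-\sum_{r=k}^t\zeta_r$, where $k$ is the latest visit with $k\le t$. The values of their linear programs sum to
$$
F_0=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Bigl[\sum_{t\in[T]}c(J_t)\Bigr].
$$

### 2.2. Vehicle Capacity

Suppose that a vehicle of capacity $Q$ replenishes a set $S$ of retailers in period $k$. We take $k>T$, so that initial inventories play no role. For a tolerance $\varepsilon_1\in(0,1)$, the chance constraint is
$$
\sup_{\mathbb P\in\mathcal P}\mathbb P\Bigl(\sum_{i\in S}u^i_k>Q\Bigr)\le\varepsilon_1. \tag{3}
$$
The routing constraints and transportation costs of the DR-CIRP are deterministic, and we leave them unchanged.

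## 3. Deterministic Reformulation

We treat the chance constraint (3) first and the cost $F$ second.

### 3.1. Distributionally Robust Chance Constraints

Let $\varepsilon_2\in(0,1)$ be the overshoot tolerance. For each retailer and period, define
$$
U(p)=\mu+\min\Bigl\{\bar\zeta-\mu,\ \tfrac{1-p}{p}(\mu-\underline\zeta),\ \tfrac{\sigma}{2p}\Bigr\},\qquad
L=\mu-\min\Bigl\{\mu-\underline\zeta,\ \tfrac{1-\varepsilon_2}{\varepsilon_2}(\bar\zeta-\mu),\ \tfrac{\sigma}{2\varepsilon_2}\Bigr\},
$$
and put $U=U(\varepsilon_1)$. These are the worst-case quantiles used by Jia et al. For a visit $k$ to retailer $i$ and a demand array $z$, let
$$
\ell^i_k(z)=s^i_k-s^i_{k^-}+\sum_{t=k^-}^{k-1}z^i_t .
$$
Jia et al. impose the overshoot constraints
$$
\ell^i_l(L)\ge0\qquad\text{for every visit }l\text{ to every retailer }i, \tag{4}
$$
and replace (3) by
$$
\sum_{i\in S}\ell^i_k(U)\le Q. \tag{5}
$$
Overshoot can still occur under (4). In that event $\ell^i_k(\zeta)$ counts a negative delivery, which appears to free capacity for other retailers. Nevertheless, (5) is exact for a wide range of tolerances.

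**Proposition 1.** *If $\varepsilon_1+\varepsilon_2\le1$ and the plans satisfy (4), then (3) and (5) are equivalent.*

This includes the default values $\varepsilon_1=0.3$ and $\varepsilon_2=0.1$ of Jia et al. The range cannot be enlarged.

**Proposition 2.** *Fix rational $\varepsilon_1,\varepsilon_2\in(0,1)$ with $\varepsilon_1+\varepsilon_2>1$. There are plans that satisfy (4) and (5) but violate (3). Deciding (3) is coNP-hard, even when $T=2$ and (4) and (5) hold.*

### 3.2. Worst-Case Expected Inventory Cost

This subsection does not assume (4). We also allow the last condition in (1) to be replaced by
$$
\mathbb E[\varphi_t(\zeta_t)]\le\sigma_t,
$$
where $\varphi_t:\mathbb R\to\mathbb R$ is convex and $\varphi_t(\mu_t)\le\sigma_t$. The set (1) corresponds to $\varphi_t(z)=|z-\mu_t|$.

With overshoot, the cost does not separate at every visit. It does separate at the visits where the stock returns to its order-up-to level. We let the maximization choose those visits.

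**Definition 1 (Run).** A *run* is a triple $a=(j,k,\tau)$ with $j\in R$, $k\in R\cup\{T+1\}$, $j<k$ and $k^-\le\tau\le k$. It *covers* the periods $j,\dots,k-1$. Let $A$ be the set of runs, and let $A_t$ be the set of runs that cover $t$.

A run starts at level $s_j$ and receives no further delivery before period $k$. Its stock is first exhausted in period $\tau$, with $\tau=k$ if this never happens. There are $T+m$ pairs $(k,\tau)$, so $|A|\le m(T+m)$.

**Theorem 1.** *For every plan with nonnegative levels, the supremum $F$ is attained and equals the optimal value of*
$$
(\mathrm{LOP\text{-}R})\qquad\max\ \sum_{a=(j,k,\tau)\in A}\Bigl(h\sum_{t=j}^{\tau-1}x_{at}-b\sum_{t=\tau}^{k-1}x_{at}\Bigr)
$$
*subject to, for every $t\in[T]$,*
$$
\sum_{a\in A_t}\pi_a=1,\qquad\sum_{a\in A_t}\lambda_{at}=\mu_t,\qquad\sum_{a\in A_t}\pi_a\varphi_t(\lambda_{at}/\pi_a)\le\sigma_t, \tag{6}
$$
*and, for every $a=(j,k,\tau)\in A$,*
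$$
\pi_a\ge0,\qquad\underline\zeta_t\pi_a\le\lambda_{at}\le\bar\zeta_t\pi_a,\qquad x_{at}=s_j\pi_a-\sum_{r=j}^t\lambda_{ar}\qquad(j\le t<k), \tag{7}
$$
$$
x_{a,l-1}\ge s_l\pi_a\quad(l\in R,\ j<l<k),\qquad x_{a,k-1}\le s_k\pi_a. \tag{8}
$$
*Here $s_{T+1}=s_1$, and terms with $\pi_a=0$ in the last sum of (6) are zero. For the ambiguity set (1), that sum is $\sum_{a\in A_t}|\lambda_{at}-\mu_t\pi_a|$, and (LOP-R) is a linear program with $O(mT^2)$ variables and constraints.*

**Remark 1 (Relation to the Single-Interval Program).** For $m=1$, all runs have the form $(1,T+1,\tau)$, and (8) holds automatically. We recover the program (LOP) of Jia et al. without its turning-period constraints, which are therefore redundant. For a variance bound, $\varphi_t(z)=(z-\mu_t)^2$, Theorem 1 gives a second-order cone program.

The program has up to $m(T+m)$ runs, but far fewer scenarios are needed.

**Theorem 2.** *(i) In the setting of Theorem 1, some worst-case distribution is supported on at most $T+m$ demand vectors whose inventory trajectories $(I_1,\dots,I_T)$ are totally ordered componentwise. For the set (1) with rational data, such a distribution can be computed in polynomial time.*

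*(ii) For all $1\le m\le T$ and $h,b>0$, there is an instance of (1) and a plan with $m$ visits for which no distribution on fewer than $T+m$ points attains $F$.*

The atoms of a worst-case distribution may be fractional. Integer demand can be imposed without changing the order of the program's size.

**Corollary 1.** *Suppose that the levels and support bounds are integers and that some integer-valued distribution is feasible. Let $\hat\varphi_t$ interpolate $\varphi_t$ linearly between consecutive integers. The worst-case cost over integer-valued distributions equals the value of (LOP-R) with $\hat\varphi_t$ in place of $\varphi_t$.*

For the set (1), $\hat\varphi_t$ has at most three linear pieces, so the program remains linear.

Proposition 1 and Theorem 1 together give an exact deterministic model for plans that satisfy (4), provided that $\varepsilon_1+\varepsilon_2\le1$. One keeps the deterministic constraints of Jia et al. and replaces each retailer's cost $F_0/T$ by $F/T$.

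## 4. The Effect of Overshoot

We return to the set (1). A small overshoot tolerance does not make the no-overshoot formula accurate.

**Proposition 3.** *Every plan with nonnegative levels satisfies $F\le TF_0$. For all $T\ge2$, $h,b>0$ and $\varepsilon_2\in(0,1)$, the supremum of $F/F_0$ over instances and plans that satisfy (4) and $F_0>0$ equals $T$.*

Overshoot also changes the form of the worst case. By Theorem 2, inventories can be taken comonotone. The same is not true of demands.

**Example 1 (Negatively Correlated Worst Case).** Let $b>h$, $T=4$, $R=\{1,3\}$, $s_1=1$ and $s_3=0$. Let $\zeta_1\in[0,2]$ have mean 1 and $\zeta_2\in[0,1]$ have mean $1/2$, with $\sigma_1=\sigma_2=1$. Let $\zeta_3=1$ and $\zeta_4=0$. Then $I_3=I_4=I_2^+-1\le0$, and
$$
\mathbb E[C]=(h+b)\,\mathbb E(1-\zeta_1)^+-(b-h)\,\mathbb E(1-\zeta_1-\zeta_2)^++\tfrac52b .
$$
The first expectation is at most $1/2$, with equality only if $\zeta_1\in\{0,2\}$. Given this, the second vanishes only if $\zeta_2=1$ whenever $\zeta_1=0$. The unique worst case therefore puts probability $1/2$ on each of $(\zeta_1,\zeta_2)=(0,1)$ and $(2,0)$. The term with coefficient $-(b-h)$ makes $C$ neither convex nor supermodular.

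## 5. Conclusion

Under the ambiguity set (1), the worst-case cost of a given cyclic order-up-to plan can be computed in polynomial time with no assumption on overshoot. For plans that satisfy (4), the linear capacity constraint is exact when $\varepsilon_1+\varepsilon_2\le1$.

These results give exact costs and feasibility checks for the columns of the branch-and-price method of Jia et al. They do not solve the corresponding pricing problem, because $F$ is not additive over replenishment intervals. An efficient pricing method for the exact cost remains open.

## Appendix. Proofs

### A.1. Proof of Proposition 1

*(5) implies (3).* Let $\mathbb P\in\mathcal P$, and let $E$ be an event of probability $p>\varepsilon_1$. We claim that, for each retailer and period,
$$
\mathbb E[\max\{\zeta,L\}\mid E]\le U. \tag{A1}
$$
Since $\mathbb E(\zeta-\mu)^+=\frac12\mathbb E|\zeta-\mu|\le\sigma/2$, we have
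$$
\mathbb E[\max\{\zeta,\mu\}\mid E]\le\mu+\min\{\bar\zeta-\mu,\ \sigma/(2\varepsilon_1)\}. \tag{A2}
$$

If $L=\underline\zeta$, then $\max\{\zeta,L\}=\zeta$. The claim follows from (A2) and
$$
p\,\mathbb E[\zeta-\mu\mid E]=\mathbb E[(\mu-\zeta)\mathbf 1_{E^c}]\le(1-p)(\mu-\underline\zeta).
$$

If $L>\underline\zeta$, the definition of $L$ and $\varepsilon_1+\varepsilon_2\le1$ give
$$
\min\{\varepsilon_1(\bar\zeta-\mu),\tfrac\sigma2\}\le\min\{(1-\varepsilon_2)(\bar\zeta-\mu),\tfrac\sigma2\}<\varepsilon_2(\mu-\underline\zeta)\le(1-\varepsilon_1)(\mu-\underline\zeta).
$$
Thus the right side of (A2) equals $U$, and the claim follows from $L\le\mu$.

The stock after the preceding visit is at least $s^i_{k^-}$. Together with (4), this gives
$$
u^i_k\le\ell^i_k(\zeta)^+\le\ell^i_k(\max\{\zeta,L\}).
$$
If (3) fails, apply (A1) to the overload event $E$. As $\ell^i_k$ is affine and nondecreasing, $Q<\mathbb E[\sum_iu^i_k\mid E]\le\sum_i\ell^i_k(U)$. Hence (5) fails.

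*(3) implies (5).* If (5) fails, then by continuity $\sum_i\ell^i_k(U(p))>Q$ for some $p\in(\varepsilon_1,1)$. With probability $p$, let all demands equal $U(p)$. Otherwise let them equal $\mu-\frac p{1-p}(U(p)-\mu)$. This distribution has the required supports and means, and its mean absolute deviations are $2p(U(p)-\mu)\le\sigma$.

In the first scenario, $\ell^i_l(U(p))\ge\ell^i_l(L)\ge0$ at every visit $l$. Start from a visit with the highest level in the first cycle. By induction, every later visit has $Y^i_l=s^i_l$ and $u^i_l=\ell^i_l(U(p))$. The vehicle is thus overloaded with probability at least $p>\varepsilon_1$. ∎

### A.2. Proof of Proposition 2

We reduce from PARTITION. Reductions of this kind are known for other dependence bounds; see Haus (2015). Given positive integers $w_1,\dots,w_n$ with sum $2B$, where $B$ is an integer, it is NP-complete to decide whether some subset has sum $B$.

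*Construction.* Fix an integer $K\ge2$ such that $r=1-1/K$ satisfies $r\varepsilon_1>1-\varepsilon_2$. Add $K-2$ items of weight $B$, so that the total weight is $KB$. Put
$$
\gamma=1-\frac{1-r\varepsilon_1}{\varepsilon_2},\quad\delta=\frac{\gamma(1-\varepsilon_1)}{10K^2B},\quad\theta=\varepsilon_1(r+\delta),\quad Q=(1-\gamma)\bigl((K-1)B-\delta\bigr).
$$
Then $0<\gamma<1$ and $\varepsilon_1<\theta/r\le\varepsilon_1+2\delta<1$.

Each item is a retailer visited in both periods of the cycle. In odd periods its level is $\gamma w_i$, and its demand has support $[0,w_i]$, mean $\theta w_i$ and deviation bound $w_i$. In even periods its level and demand are zero. All quantities can be scaled to make the levels integers. We examine period $k=4$, in which $u^i_4=(\zeta^i_3-\gamma w_i)^+$.

In odd periods, $L^i\ge w_i\bigl(1-(1-\theta)/\varepsilon_2\bigr)\ge\gamma w_i$. This gives (4) at even visits, and (4) is immediate at odd visits. Also $U^i\le(r+\delta)w_i$ in odd periods, so
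$$
Q-\sum_i\ell^i_4(U)\ge\gamma B-\delta(1+KB)>0
$$
and (5) holds. It remains to show that (3) fails if and only if a partition exists.

*Suppose that a partition exists.* The items split into $K$ groups of weight $B$. With probability $\theta/r$, choose a group uniformly, and set $\zeta^i_3=0$ inside it and $\zeta^i_3=w_i$ outside it. Otherwise set all $\zeta^i_3=0$. Fix the demands of other periods at their means. This distribution lies in $\mathcal P$. With probability $\theta/r>\varepsilon_1$, the load is $(1-\gamma)(K-1)B>Q$.

*Suppose that no partition exists.* Then no set of items of weight $B$ contains item 1. Assume that the overload event $E$ has probability above $\varepsilon_1$ under some $\mathbb P\in\mathcal P$. Define
$$
x_i=w_i-\zeta^i_3,\qquad y_i=\min\{w_i,\ x_i/(1-\gamma)\},\qquad Z=B+\delta-\sum_ix_i .
$$
Since $\mathbb E[\zeta^i_3\mid E]\le\theta w_i/\varepsilon_1$,
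$$
\mathbb E[x_i\mid E]\ge w_i(1/K-\delta),\qquad\mathbb E[Z\mid E]\le\delta(1+KB). \tag{A3}
$$
Moreover, $u^i_4=(1-\gamma)(w_i-y_i)$, so $\sum_iy_i<B+\delta$ on $E$. Therefore, on $E$,
$$
Z>\sum_i(y_i-x_i)\ge\gamma\sum_i\min\{x_i,w_i-x_i\}. \tag{A4}
$$

We claim that $x_1\le4w_1Z/\gamma$ on $E$. This is clear if $Z\ge\gamma/4$. Otherwise (A4) shows that the weight of $H=\{i:x_i>w_i/2\}$ is within $1/4$ of $\sum_ix_i$. That sum is within $|\delta-Z|<1/4$ of $B$. By integrality, $H$ has weight $B$, so $1\notin H$. Now (A4) gives $x_1\le Z/\gamma$, which proves the claim.

Taking conditional expectations and using (A3), we obtain
$$
\frac1K\le\frac{\delta(\gamma+4+4KB)}{\gamma}<\frac{10KB\delta}{\gamma}<\frac1K,
$$
a contradiction. ∎

### A.3. Proof of Theorem 1

*Step 1: Every feasible distribution gives a solution with the same value.* For a demand realization, call $l\in R\cup\{T+1\}$ a *reset* if $l=1$ or $I_{l-1}\le s_l$. At a reset, $Y_l=s_l$. Period $T+1$ is always a reset.

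Let $j<k$ be consecutive resets. No delivery takes place strictly between them, so
$$
I_t=s_j-\sum_{r=j}^t\zeta_r\qquad(j\le t<k), \tag{A5}
$$
which is nonincreasing in $t$. Let $\tau$ be the first of these periods with $I_t\le0$, or $\tau=k$ if there is none. If $k^->j$, then $k^-$ is not a reset, so $I_{k^--1}>s_{k^-}\ge0$ and $\tau\ge k^-$. If $k^-=j$, then $\tau\ge k^-$ trivially. Thus $(j,k,\tau)$ is a run.

Let $E_a$ be the event that run $a$ arises in this way, and set
$$
\pi_a=\mathbb P(E_a),\qquad\lambda_{at}=\mathbb E[\zeta_t\mathbf 1_{E_a}],\qquad x_{at}=\mathbb E[I_t\mathbf 1_{E_a}].
$$
For each $t$, the events $E_a$ with $a\in A_t$ partition the sample space. This gives the equalities in (6), and Jensen's inequality on each $E_a$ gives the inequality. The support bounds and (A5) give (7). The definition of a reset gives (8).

On $E_a$, the cost of a covered period is $hI_t$ for $t<\tau$ and $-bI_t$ for $t\ge\tau$. The objective therefore equals $\mathbb E[C]$.

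*Step 2: Every solution gives a feasible distribution with at least the same value.* Regard each run $(j,k,\tau)$ as an arc from $j$ to $k$ in an acyclic multigraph on $R\cup\{T+1\}$. The first equation of (6) at $t=1$ says that one unit of $\pi$ leaves node 1. For $l\in R\setminus\{1\}$, subtracting that equation at $l-1$ from the one at $l$ gives flow conservation at $l$.

Hence $\pi$ is a unit flow from 1 to $T+1$, and it is a convex combination of at most $|A|$ paths. Choose a path according to these weights, so that run $a$ is used with probability $\pi_a$. Exactly one run $a$ on the path covers a given period $t$. Set $\zeta_t=\lambda_{at}/\pi_a$. By (7), all variables of a run with $\pi_a=0$ vanish. Conditions (6) and (7) now show that this distribution is feasible.

We check by induction along the path that the true dynamics (2) follow the chosen runs. Suppose that the path uses $a=(j,k,\tau)$ and that $Y_j=s_j$, as holds for $j=1$. By (7), $I_t=x_{at}/\pi_a$ until the next visit $l$.

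- If $l<k$, then (8) gives $I_{l-1}\ge s_l$. Nothing is delivered, and the same formula continues to hold.
- If $l=k$, then (8) gives $I_{k-1}\le s_k$. Hence $Y_k=s_k$, which starts the next run.

Thus $I_t=x_{at}/\pi_a$ whenever the path uses $a\in A_t$. Since $c(x)=\max\{hx,-bx\}$, the expected cost is at least the objective value.

*Step 3: Attainment and size.* The program is feasible, by Step 1 applied to the point mass at $\boldsymbol\mu$. Each $\varphi_t$ is continuous and bounded on the support, so the constraint functions are continuous on the set defined by (7). The feasible set is therefore compact and the maximum is attained. Steps 1 and 2 show that it equals $F$ and that a finitely supported distribution attains it. Finally, there are $O(mT)$ runs, each contributing $O(T)$ variables and constraints. ∎

### A.4. Proof of Theorem 2

*Proof of (i).* We use the following rearrangement inequality (Cambanis et al. 1976). If $(X,Z)$ and $(X',Z')$ are bounded pairs with the same marginals and the second pair is comonotone, then
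$$
\mathbb E\,\phi(X'-Z')\le\mathbb E\,\phi(X-Z)\qquad\text{for every convex }\phi:\mathbb R\to\mathbb R. \tag{A6}
$$

*Ordering the trajectories.* Take the finitely supported worst case from Theorem 1. Let $G_t$ be the quantile function of $I_t$, let $V$ be uniform on $(0,1)$, and put $I'_t=G_t(V)$. Set $Y'_1=s_1$, obtain $Y'_t$ from $I'_{t-1}$ by the rule in (2), and define $\zeta'_t=Y'_t-I'_t$. By induction, $I'$ is the inventory trajectory generated by $\boldsymbol\zeta'$.

The rule in (2) is nondecreasing in $I_{t-1}$. Hence $(Y'_t,I'_t)$ is comonotone and has the same marginals as $(Y_t,I_t)$. In particular, $\mathbb E\zeta'_t=\mu_t$. Applying (A6) to $\varphi_t$ gives the dispersion bound. Applying it to the distance from $[\underline\zeta_t,\bar\zeta_t]$ gives the support bound. Each $I'_t$ has the law of $I_t$, so $\boldsymbol\zeta'$ is also a worst case.

*Merging scenarios.* The *pattern* of a demand vector records which of the following $T+m-1$ inequalities hold:
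$$
I_t>0\quad(t\in[T]),\qquad I_{l-1}>s_l\quad(l\in R\setminus\{1\}).
$$
For $\boldsymbol\zeta'$, the indicator of each inequality is nondecreasing in $V$. Thus $(0,1)$ splits into at most $T+m$ intervals of constant pattern.

A pattern selects a branch of every maximum in (2), and so defines an affine map from demand to inventory. By induction on $t$, a demand vector has that pattern exactly when this affine map satisfies the pattern's strict and weak inequalities. The vectors with a given pattern therefore form a convex set on which $I$ and $C$ are affine.

On each interval of positive length, replace $\boldsymbol\zeta'$ by its conditional mean. This preserves the support bounds, the means and the expected cost. Jensen's inequality preserves the dispersion bounds. The new trajectories are averages of the nondecreasing vector $I'(V)$ over consecutive intervals, so they are totally ordered.

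For the set (1), the construction requires one linear program, a flow decomposition, sorting and averaging. All of these take polynomial time.

*Proof of (ii).* Let $R=[m]$ and $s_t=m-t+1$. Choose parameters in the nonempty open set
$$
0<\alpha_1<\dots<\alpha_{m-1}<\alpha_T<\alpha_{T-1}<\dots<\alpha_m<\tfrac12,\qquad0<\beta_t<\alpha_t/m\quad(t<m).
$$
All lower support bounds are zero. The other data, and a feasible marginal $\nu_t$, are as follows.

- For $t<m$, let $\mu_t=3/2$, $\sigma_t=3\alpha_t$ and $\bar\zeta_t=\frac32(1+\alpha_t/\beta_t)>s_t$. The law $\nu_t$ has masses $\alpha_t$, $1-\alpha_t-\beta_t$ and $\beta_t$ at $0$, $\mu_t$ and $\bar\zeta_t$.
- For $t\ge m$, let $\mu_t=2(1-\alpha_t)$ and $\sigma_t=\bar\zeta_t=2$. The law $\nu_t$ has masses $\alpha_t$ and $1-\alpha_t$ at $0$ and $2$.

We show that every worst case has the marginals $\nu_t$.

*A separable upper bound.* The excess $o_t=I_t-J_t$ satisfies $o_1=0$, $o_t=(o_{t-1}+1-\zeta_{t-1})^+$ for $2\le t\le m$, and $o_t=o_m$ for $t>m$. Consequently,
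$$
o_t\le\sum_{r<\min\{t,m\}}(1-\zeta_r)^+,\qquad c(I_t)\le c(J_t)+ho_t,\qquad J_t^+\le(1-\zeta_t)^+\ \ (t\ge m). \tag{A7}
$$
Using $c(x)=(h+b)x^+-bx$ for $t\ge m$, we obtain
$$
C(\boldsymbol\zeta)\le\sum_{t\in[T]}\psi_t(\zeta_t)-b\sum_{t\ge m}J_t,\qquad
\psi_t(z)=\begin{cases}c(s_t-z)+h(T-t)(1-z)^+,&t<m,\\(h+b)(1-z)^+,&t\ge m.\end{cases} \tag{A8}
$$
The expectation of $\sum_{t\ge m}J_t$ is fixed by the means.

Following Ben-Tal and Hochman (1972), interpolate $\psi_t$ linearly between the atoms of $\nu_t$. The convex function $\psi_t$ has a kink strictly between any two consecutive atoms, so it lies strictly below the interpolant except at the atoms. For $t\ge m$, the interpolant is affine. For $t<m$, it is affine plus a positive multiple of $|z-\mu_t|$. In both cases, $\nu_t$ is the unique feasible marginal that maximizes $\mathbb E\psi_t(\zeta_t)$.

*The bound is attained.* Couple the $\nu_t$ comonotonically. Every demand is then zero or at least $3/2$. If $\zeta_r=0$ for some $r<m$, all later demands in the cycle vanish. This makes the first two inequalities of (A7) tight, because $J_t>0$ whenever $o_t>0$. If $\zeta_t=0$ for some $t\ge m$, then $\zeta_m=\dots=\zeta_t=0$, which makes the third inequality tight. Thus (A8) holds with equality under this coupling, and every worst case has the marginals $\nu_t$.

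*Counting atoms.* Suppose that a worst case has $n<T+m$ atoms. Each coordinate of $(1,\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R^{T+m}$ is a sum of atom masses. This vector therefore lies in the column space of a zero-one matrix with $n$ columns. There are finitely many such spaces, and each confines $(\boldsymbol\alpha,\boldsymbol\beta)$ to a proper affine subspace. Any parameters in the open set that avoid these subspaces give the required instance. ∎

### A.5. Proof of Corollary 1

The function $\hat\varphi_t$ is convex and agrees with $\varphi_t$ at the integers. Every feasible integer-valued distribution is therefore feasible for $\hat\varphi_t$. In particular, $\hat\varphi_t(\mu_t)\le\sigma_t$, and Theorem 1 gives an upper bound.

Conversely, take a worst case for $\hat\varphi_t$. We round it with one common random shift, a standard form of dependent rounding (see Bertsimas et al. 1999). Let $V$ be uniform on $[0,1)$ and independent of demand. Set
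$$
Y'_t=\lfloor Y_t+V\rfloor,\qquad I'_t=\lfloor I_t+V\rfloor,\qquad\zeta'_t=Y'_t-I'_t .
$$
The levels are integers and the floor is nondecreasing, so these variables satisfy (2) with $Y'_1=s_1$.

Given $\boldsymbol\zeta$, the variable $\zeta'_t$ lies in $\{\lfloor\zeta_t\rfloor,\lceil\zeta_t\rceil\}$ and has mean $\zeta_t$. It therefore respects the support and the mean, and $\mathbb E\varphi_t(\zeta'_t)=\mathbb E\hat\varphi_t(\zeta_t)\le\sigma_t$. Finally, $\mathbb E[I'_t\mid\boldsymbol\zeta]=I_t$, so Jensen's inequality gives $\mathbb E\,c(I'_t)\ge\mathbb E\,c(I_t)$. ∎

### A.6. Proof of Proposition 3

Since $Y_k\ge s_k$ at every visit, $I_t\ge J_t$, and hence $I_t^-\le J_t^-$. If $j$ is the latest reset with $j\le t$, then (A5) gives $I_t\le I_j=J_j$. Hence $I_t^+\le\sum_{r\in[T]}J_r^+$. Summing over $t$ yields $C\le T\sum_tc(J_t)$ for every realization, so $F\le TF_0$.

For tightness, let $q=\lceil1/\varepsilon_2\rceil$ and take an integer $M>q$. Let $R=\{1,2\}$, $s_1=M$ and $s_2=q$. Let $\zeta_1\in[0,M]$ have mean $M-1$ and $\sigma_1=2$. Let $\zeta_2=q$, and let $\zeta_t=0$ for $3\le t\le T$. Then $L_1\ge M-1/\varepsilon_2\ge M-q$, which gives (4) at the second visit. At the first visit, (4) holds because $s_1\ge s_2$.

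Here $J_1=M-\zeta_1\ge0$ has mean 1, and $J_t=0$ for $t\ge2$. Thus $F_0=h$. The true cost is
$$
C=h(M-\zeta_1)+h(T-1)(M-\zeta_1-q)^+ .
$$
The distribution with $\zeta_1=0$ with probability $1/M$ and $\zeta_1=M$ otherwise is feasible. It gives $F/F_0\ge1+(T-1)(1-q/M)$, which tends to $T$ as $M\to\infty$. ∎
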